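# EFFICIENT DECONVOLUTION FROM TWO REPLICATES UNDER UNKNOWN ERROR DISTRIBUTIONS WITH REGULAR EDGES

Claude

*Autonomous unpublished manuscript*

*Abstract:* We estimate a density from two measurements per subject when the errors are independent and centred, and have an unknown distribution whose Fourier transform may vanish. The target has Sobolev smoothness $\beta$ and a second moment of size at most $n^{o(1)}$. Our main result concerns bounded errors whose density, near both ends of its support, is a smooth positive multiple of the distance to the end raised to the same power $\alpha-1\ge0$. Uniform, truncated normal and triangular errors are examples. For all $\beta>1/2$, one fully data-driven estimator has risk of order at most $(n\log n)^{-2\beta/(2\beta+2\alpha+1)}$. If the error density is also positive and regular between the ends, and the moment bound tends to infinity, this risk equals the minimax risk for *known* errors, asymptotic constant included. For bounded second moments we also obtain the rate $n^{-2\beta/(2\beta+2\alpha+1)}$ in two nonparametric error classes. One restricts only the mass near the edges of a bounded support, and needs $\beta\ge1/2$. The other allows sub-Gaussian errors under a Fourier condition that permits zeros, and needs $\beta>\alpha+1/2$.

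*Key words and phrases:* Adaptive estimation, characteristic function, deconvolution, exponential tilting, Pinsker constant, repeated measurements, unknown error distribution.

## 1. Model and Assumptions

Suppose that each of $n$ subjects is measured twice, so that the data are

$$Y_{j,k}=X_j+\varepsilon_{j,k},\qquad j=1,\dots,n,\quad k=1,2. \tag{1.1}$$

All variables on the right are independent. The $X_j$ have the density $f_X$ that we wish to estimate. The errors have a common, unknown distribution with mean zero, which need not be symmetric. We write $\varphi$ for its characteristic function, put $g^{ft}(t)=\int e^{itx}g(x)dx$, and usually drop the index $j$. The risk is the mean integrated squared error (MISE), and $f_X$ ranges over

$$\mathcal S(\beta,L,V)=\Big\{f\text{ a density}:\ \int(1+|t|)^{2\beta}|f^{ft}(t)|^2dt\le L,\ \int x^2f(x)dx\le V\Big\}.$$

We are interested in error distributions for which $\varphi$ may have zeros. The following examples, all centred, will serve as illustrations.

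(a) The uniform distribution, or any smooth positive density truncated to a compact interval.

(b) A symmetric beta distribution with parameter $\alpha\ge1$, or a sum of $\alpha$ independent uniform variables.

(c) A distribution on finitely many points, or the Cantor distribution.

(d) A Laplace distribution convolved with a uniform distribution.

With a single measurement, zeros of $\varphi$ can slow down estimation (Hall and Meister (2007)), unless $f_X$ has enough moments (Belomestny and Goldenshluger (2021)). Meister and Neumann (2010) showed that a second measurement removes this effect when the error distribution is known. If $\sup_\tau|\varphi(\tau)\varphi(t-\tau)|\ge c(1+|t|)^{-\alpha}$, their estimator has MISE

$$O\big(n^{-2\beta/(2\beta+2\alpha+1)}\big). \tag{1.2}$$

Replicates, however, are usually collected because the error distribution is not known. We ask whether one extra measurement can compensate for the zeros and for this ignorance at once, and at what cost.

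For unknown errors, polynomial rates have been obtained when $\varphi$ has no zeros. Li and Vuong (1998) and Comte and Kappus (2015) build on Kotlarski (1967), and also require $f_X^{ft}\neq0$. Delaigle, Hall and Meister (2008) assume $\varphi>0$. They match the known-error kernel estimator when $f_X$ is smoother than the error density by half a derivative, and they point out that the known-error pointwise rate is unattainable when $f_X$ is the rougher of the two. With zeros allowed, Neumann (2007) proves consistency and Evdokimov and White (2012) prove identification. Capitao-Miniconi, Gassiat and Lehéricy (2024) allow essentially arbitrary errors and a light-tailed $f_X$, and obtain logarithmic rates. We know of no earlier polynomial rate for a nonparametric class of unknown errors that contains the uniform distribution.

We show that in examples (a) and (b) ignorance of the error distribution costs nothing, even in the asymptotic constant. This holds over $\mathcal S(\beta,L,V_n)$, with $V_n$ increasing slowly to infinity, for every $\beta>1/2$, however large $\alpha$ is (Theorems 3.1 and 4.1). The estimator uses only the data, and its risk is smaller than (1.2) by a power of $\log n$. Theorems 2.1 and 2.2 give the rate (1.2) under much weaker conditions on the unknown errors.

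The starting point is Meister and Neumann's observation that the characteristic function of $(Y_1,Y_2)$ at $(t-\tau,\tau)$ equals $f_X^{ft}(t)\varphi(t-\tau)\varphi(\tau)$, with $\tau$ free. We take $\tau=i\lambda$ imaginary. This amounts to giving each subject the weight $e^{\lambda D}$, where $D=Y_1-Y_2$. The weighting does not change the distribution of $X$, and it keeps $X,\varepsilon_1,\varepsilon_2$ independent. It pushes the two errors to opposite ends of their support. For large $\lambda$ they become small, and at a regular edge they become almost gamma distributed, whatever their original distribution. Moreover, values of $\lambda$ of different orders give almost uncorrelated estimators of equal variance. Averaging them produces the logarithmic gain and the optimal constant.

Several ingredients have precedents. Belomestny and Goldenshluger (2021) leave the real axis to avoid the zeros of a known $\varphi$. D'Haultfœuille and Février (2015) use support boundaries to identify mixtures. Gamma limits of tilted distributions are studied by Balkema, Klüppelberg and Resnick (1999). A logarithmic gain from rare, precise observations is familiar in interval censoring (Birgé (1999)).

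For bounded errors, let $a$ and $b$ be the unknown endpoints of the support, and put

$$w=b-a,\qquad S=w-D=(b-\varepsilon_1)+(\varepsilon_2-a)\ge0 .$$

Each upper bound uses one of the following conditions, in which $B\ge1$ and $\alpha\ge0$.

**(A1)** $|\varepsilon|\le B$, and $B^{-1}s^{2\alpha}\le\mathbb P(S\le s)\le Bs^{2\alpha}$ for $0<s\le1$.

**(A2)** $\mathbb E\exp(\varepsilon^2/B^2)\le3$, and $\rho(t):=\max_{|\tau|\le B}|\varphi(\tau)\varphi(t-\tau)|\ge B^{-1}(1+|t|)^{-\alpha}$ for all $t$.

**(A3)** The errors are bounded and $\alpha\ge1$. On some interval $[0,s_0]$, the variables $\varepsilon-a$ and $b-\varepsilon$ have densities $x^{\alpha-1}c_1(x)$ and $x^{\alpha-1}c_2(x)$, where $c_1,c_2$ are positive and have $\lceil\alpha\rceil+2$ continuous derivatives.

Condition (A1) involves neither a density nor a Fourier transform. In example (c) it holds with $\alpha=0$ and $\alpha=\log2/\log3$, respectively. Condition (A2) is that of Meister and Neumann with $\tau$ confined to a bounded interval, together with a tail bound. Condition (A3) implies (A1) for some $B$ and leaves the interior of the support unrestricted. It holds in example (a) with $\alpha=1$, and in example (b).

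We specify each estimator by an estimate $\Phi(t)$ of $f_X^{ft}(t)$ for $t\ge0$. The density estimate is $\pi^{-1}\mathrm{Re}\int_0^\infty e^{-itx}\Phi(t)dt$, projected onto the $L_2$-ball of radius $\log n$. It is set to zero if an expression is undefined. For large $n$ its loss is at most $\pi^{-1}\int_0^\infty|\Phi-f_X^{ft}|^2$, and events of probability $O(1/n)$ contribute negligibly to its risk.

## 2. Density Estimation

Put $M(\lambda)=\mathbb Ee^{\lambda D}$ and $\omega(\lambda)=M(2\lambda)/M(\lambda)^2$. Define the tilted expectation and its empirical version by

$$\mathbb E_\lambda Z=\frac{\mathbb E(Ze^{\lambda D})}{M(\lambda)},\qquad \widehat{\mathbb E}_\lambda Z=\frac{\sum_jZ_je^{\lambda D_j}}{\sum_je^{\lambda D_j}} .$$

The empirical versions of $M$ and $\omega$ are denoted by $\widehat M$ and $\widehat\omega$. Under $\mathbb E_\lambda$, the errors $\varepsilon_1$ and $\varepsilon_2$ have characteristic functions $\varphi_\lambda$ and $\varphi_{-\lambda}$, where $\varphi_\lambda(t)=\mathbb Ee^{(\lambda+it)\varepsilon}/\mathbb Ee^{\lambda\varepsilon}$. By independence,

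$$\mathbb E_\lambda e^{itY_1}=f_X^{ft}(t)\varphi_\lambda(t),\qquad \mu_\lambda(s):=\frac{\mathbb E_\lambda\{(Y_1-\mathbb EY_1)e^{isD}\}}{\mathbb E_\lambda e^{isD}}=-i\,\frac{\varphi_\lambda'(s)}{\varphi_\lambda(s)}, \tag{2.1}$$

wherever the denominators are nonzero. For $\lambda=0$ the second relation is a known form of Kotlarski's identity; see Evdokimov and White (2012).

For $z\in\mathbb C$ and $\vartheta>0$, let $[z]_\vartheta=z\max(1,\vartheta/|z|)$, with $[0]_\vartheta=\vartheta$. Let $\bar Y$ be the mean of the $Y_{j,1}$. Given a non-increasing function $\vartheta$ with values in $(0,1]$, we estimate $f_X^{ft}(t)$ by

$$U_\lambda(t)=\frac{\widehat{\mathbb E}_\lambda e^{itY_1}}{\big[\exp\{i\int_0^t\widehat\mu_\lambda(s)ds\}\big]_{\vartheta(t)}},\qquad \widehat\mu_\lambda(s)=\frac{\widehat{\mathbb E}_\lambda\{(Y_1-\bar Y)e^{isD}\}}{[\widehat{\mathbb E}_\lambda e^{isD}]_{\vartheta(s)^2}} . \tag{2.2}$$

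Except in Lemma 2.1 and Remark 1, we take $\vartheta\equiv1/2$.

**Lemma 2.1.** *Suppose that $\omega(\lambda)<\infty$, $\mathbb EX^2\le V$ and $\mathbb E\varepsilon^2+\mathbb E_{2\lambda}\varepsilon_1^2\le K$. Suppose also that $\vartheta\le|\varphi_{\pm\lambda}|\le K\vartheta$ and $|\mu_\lambda|\le K$ on $[0,t]$. Then, with $C$ depending only on $K$,*

$$\mathbb E|U_\lambda(t)-f_X^{ft}(t)|^2\le C\,\frac{\omega(\lambda)}n\Big\{\frac1{\vartheta(t)^2}+\frac{(1+V)\,t^2|f_X^{ft}(t)|^2}{\vartheta(t)^4}\Big\}.$$

Under (A1) the tilt and the cut-off can be chosen from the data. On the first half of the sample, let $\widehat\lambda$ be the smallest $\lambda\in\{2,4,8,\dots\}$ with $\lambda^{2\beta+1}\widehat\omega(\lambda)\ge n$, and put

$$\widehat T=\frac{\widehat\lambda\,\widehat M(\widehat\lambda)}{4\{\widehat M(\widehat\lambda/2)\widehat M(3\widehat\lambda/2)\}^{1/2}} .$$

Let $\widehat f_n$ correspond to $\Phi=U_{\widehat\lambda}\mathbb 1_{[0,\widehat T]}$, with (2.2) computed on the second half. It depends on $\beta$, but on no feature of the errors.

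**Theorem 2.1.** *Let $\beta\ge1/2$. Uniformly over all error distributions satisfying* (A1),

$$\sup_{f_X\in\mathcal S(\beta,L,V)}\mathbb E\|\widehat f_n-f_X\|_2^2=O\big(n^{-2\beta/(2\beta+2\alpha+1)}\big).$$

**Remark 1.** In example (d), $\mathbb Ee^{z\varepsilon}=\sinh(hz)/\{hz(1-\sigma^2z^2)\}$ for some $h,\sigma>0$. For a small fixed $\lambda>0$, Lemma 2.1 applies with $\vartheta(t)=c(1+t)^{-\alpha}$ and $\alpha=3$. Integrating its bound up to $n^{1/(2\beta+2\alpha+1)}$ gives (1.2) whenever $\beta\ge\alpha+1/2$.

Under (A2) the errors need not have edges, and we proceed differently. On the first half of the sample, put $Y_j^*=Y_{j,1}\mathbb 1\{|Y_{j,1}|\le\sqrt n\}$ and

$$\widehat\psi(s)=\widehat{\mathbb E}_0e^{isD},\qquad \widehat N(s)=\widehat{\mathbb E}_0(Y^*e^{isD})-\widehat\psi(s)\,\widehat{\mathbb E}_0Y^* .$$

Among the characteristic functions $\phi$ of centred distributions obeying the tail bound in (A2), let $\widetilde\varphi$ minimize

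$$\sup_{|s|\le n}\Big\{\big||\phi(s)|^2-\widehat\psi(s)\big|+\big|\phi'(s)\overline{\phi(s)}-i\widehat N(s)\big|\Big\} \tag{2.3}$$

to within $1/n$. A measurable choice can be made from a countable dense subset. Let $\tau=\tau(t)$ be the smallest maximizer of $|\widetilde\varphi(\tau)\widetilde\varphi(t-\tau)|$ on $[-B,B]$. On the second half we use the Meister–Neumann estimator with $\widetilde\varphi$ plugged in. That is, $\widetilde f_n$ corresponds to

$$\Phi(t)=\frac{\widehat{\mathbb E}_0e^{i(t-\tau)Y_1+i\tau Y_2}}{\widetilde\varphi(\tau)\widetilde\varphi(t-\tau)}\,\mathbb 1\{t\le n^{1/(2\beta+2\alpha+1)}\}.$$

**Theorem 2.2.** *Let $\beta>\alpha+1/2$. Uniformly over all error distributions satisfying* (A2),

$$\sup_{f_X\in\mathcal S(\beta,L,V)}\mathbb E\|\widetilde f_n-f_X\|_2^2=O\big(n^{-2\beta/(2\beta+2\alpha+1)}\big).$$

No separate assumption is made on the positions or multiplicities of the zeros of $\varphi$, and $f_X^{ft}$ may vanish on intervals.

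## 3. Efficient Estimation

Assume (A3), and define

$$J=4\Gamma(2\alpha)c_1(0)c_2(0),\qquad T_n=\Big\{\frac{\beta+2\alpha+1}{2\beta}\,LJ\,n\log n\Big\}^{1/(2\beta+2\alpha+1)},$$

$$R_n=\frac{2\beta+2\alpha+1}{2\pi(2\alpha+1)}\,L\,T_n^{-2\beta}. \tag{3.1}$$

For uniform errors, $\alpha=1$ and $J=4/w^2$.

Put $\ell=\exp(\sqrt{\log n})$. Set aside $2+2\lfloor\log^2n\rfloor$ disjoint pilot groups of $n_0=\lfloor n/\log^3n\rfloor$ subjects each. The remaining $n\{1-o(1)\}$ subjects form the main sample.

*Shape of the edges.* On the first group compute

$$\widehat\alpha=\frac{\log\{\widehat\omega(2\ell)/\widehat\omega(\ell)\}}{\log4},\qquad \widehat J=\frac{4\Gamma(2\widehat\alpha)}{\Gamma(\widehat\alpha)^2}\,\frac{(\ell/2)^{2\widehat\alpha}}{\widehat\omega(\ell)},\qquad \nu=n^{1/(2\widehat\alpha+2)} .$$

*Position of the edges.* On the second group compute $\widehat b=\widehat{\mathbb E}_\nu Y_1-\bar Y$ and $\widehat a=\widehat{\mathbb E}_\nu Y_2-\bar Y$.

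*Signal and noise levels.* Let $t_k=\ell^3(1+1/\log n)^k$, and use the blocks $I_k=[t_k,t_{k+1})$ with $k\ge0$ and $t_k\le\nu$. Put

$$H_k=\log(t_k/\ell^2),\qquad \widehat v_k=\frac{|I_k|\,t_k^{2\widehat\alpha}}{\widehat J\,nH_k}.$$

Arrange the remaining pilot groups in pairs. Let $\widehat\theta_k$ be the median, over the pairs, of

$$(t_k/\ell)^{2\widehat\alpha}\ \mathrm{Re}\int_{I_k}\widehat{\mathbb E}'_\ell e^{itY_1}\ \overline{\widehat{\mathbb E}''_\ell e^{itY_1}}\,dt, \tag{3.2}$$

where the primes refer to the two groups of a pair.

*Averaging over tilts.* Let $g^+_\lambda(t)=e^{-it\widehat b}(1+it/\lambda)^{\widehat\alpha}$ and $g^-_\lambda(t)=e^{-it\widehat a}(1-it/\lambda)^{\widehat\alpha}$. These factors undo the two gamma errors. On the main sample compute, for $t\in I_k$,

$$Z_k(t)=\frac1{4H_k}\int_\ell^{t_k/\ell}\Big\{g^+_\lambda(t)\big(\widehat{\mathbb E}_\lambda e^{itY_1}+\widehat{\mathbb E}_{-\lambda}e^{itY_2}\big)+g^-_\lambda(t)\big(\widehat{\mathbb E}_\lambda e^{itY_2}+\widehat{\mathbb E}_{-\lambda}e^{itY_1}\big)\Big\}\frac{d\lambda}\lambda .$$

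The gamma approximation causes a small relative bias, which matters only where the signal is strong. There we return to (2.2), computed on the main sample. Elsewhere we shrink blockwise, in the manner of Efromovich and Pinsker (1984). For $t\in I_k$, put

$$\Phi(t)=\begin{cases}0,&\text{if }\widehat\theta_k\le\widehat v_k/\log n,\\[2pt] \dfrac{\widehat\theta_k}{\widehat\theta_k+\widehat v_k}\,Z_k(t),&\text{if }\widehat v_k/\log n<\widehat\theta_k\le\ell^{1/2}\widehat v_k,\\[6pt] U_{t_k\log n}(t),&\text{if }\widehat\theta_k>\ell^{1/2}\widehat v_k .\end{cases} \tag{3.3}$$

Put $\Phi=U_{t_0\log n}$ on $[0,t_0)$, and $\Phi=0$ beyond the last block. The resulting estimator $f_n^*$ is a function of the data alone.

**Theorem 3.1.** *Suppose that* (A3) *holds. For every $\beta>1/2$, every $L>0$ and every sequence $V_n\le n^{o(1)}$,*

$$\sup_{f_X\in\mathcal S(\beta,L,V_n)}\mathbb E\|f_n^*-f_X\|_2^2\le\{1+o(1)\}R_n .$$

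## 4. Lower Asymptotic Risk Bounds

We compare $f_n^*$ with all estimators that may use $\beta$, $L$ and the true error distribution. Such estimators could exploit an interior singularity stronger than those at the edges. The next condition excludes this. It holds in examples (a) and (b).

**(A4)** The error density is $f_\varepsilon(x)=\{(x-a)(b-x)\}^{\alpha-1}k(x)$ on $(a,b)$. The function $k$ is bounded away from zero, and its distributional derivative of order $\lceil\alpha\rceil$ is a finite measure on $(a,b)$.

Put $q_d(x)=f_\varepsilon(x)f_\varepsilon(x+d)$, so that $f_D(d)=\int q_d$ is the density of $D$. Given the differences, (1.1) is a heteroscedastic deconvolution model as in Delaigle and Meister (2008). Its difficulty at frequency $t$ is measured by

$$\mathcal I(t)=\mathbb E\big|\mathbb E(e^{it\varepsilon_2}\mid D)\big|^2=\int_{-w}^{w}\frac{|q_u^{ft}(t)|^2}{f_D(u)}\,du\le1 .$$

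**Lemma 4.1.** *Under* (A3) *and* (A4), *$\mathcal I(t)=|t|^{-2\alpha}\{J\log|t|+O(1)\}$ as $|t|\to\infty$.*

**Theorem 4.1.** *Suppose that* (A3) *and* (A4) *hold and that the error distribution is known. Let $\beta>1/2$ and $V_n\to\infty$. Then*

$$\inf_{\check f_n}\ \sup_{f_X\in\mathcal S(\beta,L,V_n)}\mathbb E\|\check f_n-f_X\|_2^2\ge\{1+o(1)\}R_n .$$

*If $V_n$ is a sufficiently large constant, the left side is at least $cR_n$ for some $c>0$ and all large $n$.*

Theorems 3.1 and 4.1 together give the main conclusion.

**Corollary 4.1.** *Suppose that* (A3) *and* (A4) *hold, that $\beta>1/2$, and that $V_n\to\infty$ with $V_n\le n^{o(1)}$. Then the maximal risk of $f_n^*$ over $\mathcal S(\beta,L,V_n)$, divided by the minimax risk for known errors, tends to one.*

**Remark 2.** The symmetric beta distribution satisfies (A1) and (A2) for large $B$. Hence, for $\alpha\ge1$, $\beta>1/2$ and large $B$ and $V$, the rates in Theorems 2.1 and 2.2 are optimal up to a power of $\log n$. The gain in (3.1) does not conflict with the lower bounds of Meister and Neumann (2010), which assume an error density that is positive on the whole line.

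**Remark 3.** We do not determine the exact risk when the two edges have different exponents, and heavy-tailed errors are not covered. The tuning of $f_n^*$ is designed for the asymptotic statement, and we make no claim about its behaviour in small samples.

## 5. Proofs

The letters $c,C$ denote positive constants that do not depend on $n$ or $f_X$. Put $W_\lambda=e^{\lambda D}/M(\lambda)$, so that $\mathbb EW_\lambda=1$ and $\mathbb EW_\lambda^2=\omega(\lambda)$. Let $\bar W_\lambda$ be its average over the sample in use, of size $N$. The difference $\widehat{\mathbb E}_\lambda Z-\mathbb E_\lambda Z$ is the average of the centred variables $W_\lambda(Z-\mathbb E_\lambda Z)$, divided by $\bar W_\lambda$. Hence

$$\mathbb E\big(|\widehat{\mathbb E}_\lambda Z-\mathbb E_\lambda Z|^2;\ \bar W_\lambda\ge\tfrac12\big)\le\frac{4\omega(\lambda)}N\mathbb E_{2\lambda}|Z-\mathbb E_\lambda Z|^2,\qquad \mathbb P(\bar W_\lambda<\tfrac12)\le\frac{4\omega(\lambda)}N . \tag{5.1}$$

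For bounded errors put $\Lambda(\lambda)=\mathbb Ee^{-\lambda S}$. Then $W_\lambda=e^{-\lambda S}/\Lambda(\lambda)$ and $\omega(\lambda)=\Lambda(2\lambda)/\Lambda(\lambda)^2$. Under (A1), for $\lambda\ge1$,

$$\Lambda(\lambda)\asymp\lambda^{-2\alpha},\qquad\omega(\lambda)\asymp\lambda^{2\alpha},\qquad \mathrm{Var}_\lambda(D)\le\mathbb E_\lambda S^2\le C\lambda^{-2}. \tag{5.2}$$

Indeed, $e^{-1}\mathbb P(S\le1/\lambda)\le\Lambda(\lambda)=\int_0^\infty\lambda e^{-\lambda s}\mathbb P(S\le s)ds$, and $S^2e^{-\lambda S}\le C\lambda^{-2}e^{-\lambda S/2}$. As $0\le e^{-\lambda S}\le1$, Chernoff's inequality gives

$$\mathbb P(|\bar W_\lambda-1|>x)\le2\exp\{-N\Lambda(\lambda)x^2/3\},\qquad 0<x\le1. \tag{5.3}$$

Finally,

$$|\varphi_{\pm\lambda}(t)|\ge|\mathbb E_\lambda e^{itD}|\ge1-t^2\,\mathrm{Var}_\lambda(D)/2 . \tag{5.4}$$

So, for bounded errors, Lemma 2.1 applies with $\vartheta\equiv1/2$ and $K$ depending only on $B$, whenever $t^2\mathrm{Var}_\lambda(D)\le1$.

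**Proof of Lemma 2.1.** If $|z'|\ge\vartheta$, then $|[z]_\vartheta-z'|\le2|z-z'|$. Moreover, $|\mathbb E_\lambda e^{isD}|\ge\vartheta(s)^2$ on $[0,t]$. With $Z=(Y_1-\mathbb EY_1)e^{isD}$ it follows that

$$\vartheta(s)^2|\widehat\mu_\lambda(s)-\mu_\lambda(s)|\le|\widehat{\mathbb E}_\lambda Z-\mathbb E_\lambda Z|+|\bar Y-\mathbb EY_1|+2K|\widehat{\mathbb E}_\lambda e^{isD}-\mathbb E_\lambda e^{isD}| .$$

Here $\mathbb E_{2\lambda}|Z|^2\le V+K$ and $|\mathbb E_\lambda Z|\le K$. Put $\Delta=\int_0^t(\widehat\mu_\lambda-\mu_\lambda)$. By (5.1) and the monotonicity of $\vartheta$,

$$\mathbb E\big(|\Delta|^2;\ \bar W_\lambda\ge\tfrac12\big)\le C(1+V)\,t^2\,\omega(\lambda)/\{n\vartheta(t)^4\}.$$

By (2.1), the denominator of $U_\lambda(t)$ is $\widehat\varphi=[\varphi_\lambda(t)e^{i\Delta}]_{\vartheta(t)}$. The quantity $|\varphi_\lambda(t)/\widehat\varphi-1|$ is at most $2K|e^{i\Delta}-1|$ and at most $K+1$. Therefore

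$$|U_\lambda(t)-f_X^{ft}(t)|\le\vartheta(t)^{-1}|\widehat{\mathbb E}_\lambda e^{itY_1}-\mathbb E_\lambda e^{itY_1}|+C|f_X^{ft}(t)|\min(1,|\Delta|).$$

The right side never exceeds $C/\vartheta(t)$. Both parts of (5.1) now give the assertion. ∎

**Proof of Theorem 2.1.** Let $T=n^{1/(2\beta+2\alpha+1)}$. By (5.2) and (5.3), with probability $1-O(1/n)$ we have $0.9\le\widehat M(\lambda)/M(\lambda)\le1.1$ for all positive integers $\lambda\le T\log n$. On this event $\widehat\lambda\asymp T$.

Let $D,D'$ be independent copies under the tilted distribution. Then

$$\frac{M(\lambda/2)M(3\lambda/2)}{M(\lambda)^2}=\mathbb E_\lambda\cosh\frac{\lambda(D-D')}2\ge\frac{\lambda^2}4\mathrm{Var}_\lambda(D).$$

The left side equals $\Lambda(\lambda/2)\Lambda(3\lambda/2)/\Lambda(\lambda)^2\asymp1$. Thus, on the same event, $\widehat T\asymp T$ and $\widehat T^2\,\mathrm{Var}_{\widehat\lambda}(D)\le1$. We apply Lemma 2.1 conditionally on the first half of the sample. The conditional risk is at most

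$$CT^{-2\beta}+Cn^{-1}T^{2\alpha}\big\{T+(1+V)T^{(2-2\beta)_+}\big\}.$$

This is $O(T^{-2\beta})$ because $\beta\ge1/2$. ∎

**Proof of Theorem 2.2.** Let $T=n^{1/(2\beta+2\alpha+1)}$ and $\eta=n^{-1/2}\log n$. We have $\mathbb Ee^{isD}=|\varphi(s)|^2$ and $i\,\mathbb E\{(Y_1-\mathbb EY_1)e^{isD}\}=\varphi'(s)\overline{\varphi(s)}$. Truncation at $\sqrt n$ causes a bias $O(n^{-1/2})$. Outside an event of probability $O(1/n)$, the sample averages in (2.3) are Lipschitz in $s$ with constant $n^2$, by Markov's inequality. Bernstein's inequality on a grid of mesh $n^{-3}$ then shows that (2.3) is $O(\eta)$ at $\phi=\varphi$, with probability $1-O(1/n)$. On this event,

$$\big||\widetilde\varphi|^2-|\varphi|^2\big|+\big|\widetilde\varphi'\overline{\widetilde\varphi}-\varphi'\overline\varphi\big|\le C\eta\quad\text{on }[-n,n]. \tag{5.5}$$

For integers $0\le j\le T+1$, let $\|\cdot\|_j$ be the supremum norm on $[j-B-1,j+B+1]$, and put $m_j=\|\varphi\|_j$. By (A2),

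$$m_j\ge\max_{|s-j|\le B}|\varphi(s)|\ge B^{-1}(1+j)^{-\alpha}. \tag{5.6}$$

Since $\beta>\alpha+1/2$, we have $\eta T^{2\alpha+1}\le n^{-c}$. In particular $\eta/m_j^2\le Cn^{-c}$ and $\|\widetilde\varphi\|_j\asymp m_j$.

We use two facts about a polynomial $P$ of degree at most $d$.

1. Its maximum on a disc is at most $C^d$ times its maximum on a real interval in that disc, where $C$ depends on the ratio of their sizes. This is the Bernstein–Walsh inequality.
2. On some circle with centre $j$ and radius $r\in[2B+2,4B+4]$ we have $|P|\ge C^{-d}\|P\|_j$. To see this, factorize $P$. For a root at distance $x$ from $j$, the average over $r$ of $\log\{|r-x|/(B+1+x)\}$ is bounded below, uniformly in $x$.

Together with the maximum principle and Cauchy's estimate, these facts give $\|PQ\|_j\ge C^{-d}\|P\|_j\|Q\|_j$ and $\|P'\|_j\le C^d\|P\|_j$ for polynomials of degree $O(d)$.

The tail bound implies that the $k$th derivatives of $\varphi$ and $\widetilde\varphi$ are bounded by $C^kk^{k/2}$. Let $P$ and $Q$ be their Taylor polynomials at $j$, of degree $d=\lceil C\log n/\log\log n\rceil$. They approximate the functions and their first derivatives to within $n^{-2}$ in $\|\cdot\|_j$. Every factor $C^d$ is $n^{o(1)}$. Now

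$$\overline{\varphi\widetilde\varphi}\,(\widetilde\varphi'\varphi-\varphi'\widetilde\varphi)=(\widetilde\varphi'\overline{\widetilde\varphi}-\varphi'\overline\varphi)|\varphi|^2+\varphi'\overline\varphi\,(|\varphi|^2-|\widetilde\varphi|^2).$$

By (5.5), the right side has norm at most $n^{o(1)}\eta m_j^2$. On the real line $\overline P$ and $\overline Q$ are polynomials, so the product inequality yields $\|Q'P-P'Q\|_j\le n^{o(1)}\eta$.

On the circle supplied by the second fact, we therefore have $|(Q/P)'|\le n^{o(1)}\eta/m_j^2$. Integrate along the circle, multiply by $P$ and use the maximum principle. This gives a constant $z_j$ with $\|Q-z_jP\|_j\le n^{o(1)}\eta/m_j$. Then $|z_j|\le C$, and so

$$\|\widetilde\varphi-z_j\varphi\|_j\le n^{o(1)}\eta/m_j .$$

Evaluation at zero gives $|z_0-1|\le n^{o(1)}\eta$. Comparing two consecutive bounds on $[j-B,j+B]$ and using (5.6), we get $|z_{j+1}-z_j|\le n^{o(1)}\eta(1+j)^{2\alpha}$. Summation gives

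$$\|\widetilde\varphi-\varphi\|_j\le n^{o(1)}\eta\,(1+j)^{2\alpha+1}m_j .$$

Let $0\le t\le T$, with nearest integer $j$. Since $|\varphi|\ge1/2$ on a fixed neighbourhood of zero, the first fact gives $m_j\le n^{o(1)}\rho(t)$. Hence

$$\max_{|\tau|\le B}|\widetilde\varphi(\tau)\widetilde\varphi(t-\tau)-\varphi(\tau)\varphi(t-\tau)|\le n^{o(1)}\eta\,(1+t)^{2\alpha+1}\rho(t)\le\rho(t)/2 .$$

The denominator of $\Phi(t)$ thus has modulus at least $\rho(t)/2$. Conditionally on the first half of the sample,

$$\mathbb E|\Phi(t)-f_X^{ft}(t)|^2\le Cn^{-1}(1+t)^{2\alpha}+n^{-1+o(1)}(1+t)^{4\alpha+2}|f_X^{ft}(t)|^2 .$$

The integral over $[0,T]$ is $O(T^{2\alpha+1}/n)$, because $(4\alpha+2-2\beta)_+<2\alpha+1$. The remaining frequencies contribute $O(T^{-2\beta})$. ∎

The other proofs need an estimate for integrals with an endpoint singularity.

**Lemma 5.1.** *Let $\gamma\ge1$ and $m=\lceil\gamma\rceil$. Let $p(x)$ be $x^{\gamma-1}$ or $\{x(x+d)\}^{\gamma-1}$, with $0\le d\le K$. Suppose that $u$ vanishes on $(K,\infty)$ and that $u^{(m)}$ is a measure on $(0,\infty)$ of total variation at most one. Then*

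$$\Big|\int_0^\infty p(x)u(x)e^{-zx}dx\Big|\le C(\gamma,K)\,|z|^{-\gamma},\qquad\mathrm{Re}\,z\ge0,\ |z|\ge1 .$$

**Proof.** The derivatives of $u$ of order less than $m$ are bounded, and $|p^{(j)}(x)|\le Cx^{\gamma-1-j}$ on $(0,K]$. Let $\chi$ be smooth, equal to zero on $[0,1]$ and to one on $[2,\infty)$. Inserting the factor $\chi(|z|x)$ changes the integral by $O(|z|^{-\gamma})$.

By Leibniz' rule, the $m$th derivative of $\chi(|z|x)p(x)u(x)$ has total variation $O(|z|^{m-\gamma})$. For the term containing $p^{(m)}$, this follows by integrating $x^{\gamma-1-m}$ if $\gamma<m$, and from the fact that $p$ is a polynomial if $\gamma=m$. Now integrate by parts $m$ times. ∎

From here on, write $T=T_n$ and

$$\sigma^2=\frac{2\beta+2\alpha+1}{Jn\log n}\sim\frac1{Jn\log T},\qquad\kappa(t)=\{1-(t/T)^\beta\}_+ .$$

The function $\kappa$ is the filter of Pinsker (1980). Direct integration gives

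$$\frac L2T^{-2\beta}+\sigma^2\!\int_0^T\!t^{2\alpha}\kappa^2dt=\sigma^2\!\int_0^T\!t^{2\alpha}\kappa\,dt=\pi R_n,\qquad 2\sigma^2\!\int_0^T\!t^{2\alpha+2\beta}\frac{\kappa}{1-\kappa}\,dt=L . \tag{5.7}$$

**Proof of Theorem 3.1.** Put $\delta=\ell^{-1/2}$. We write $x\preceq y$ if $x\le C(\log n)^Cy$. Every positive power of $\delta$ tends to zero faster than every power of $1/\log n$. All $o(1)$ terms below are uniform in $f_X$, $k$, $t$ and $\lambda$.

*Step 1: the gamma approximation.* Let $\chi$ be smooth, equal to one on $[0,s_0/2]$ and to zero beyond $s_0$. Apply Lemma 5.1 with $\gamma=\alpha+1$ and $u(x)=\chi(x)\{c_1(x)-c_1(0)\}/x$. For $\mathrm{Re}\,z\ge1$ this gives

$$\mathbb Ee^{-z(\varepsilon-a)}=c_1(0)\Gamma(\alpha)z^{-\alpha}+O(|z|^{-\alpha-1})+O(e^{-c\,\mathrm{Re}\,z}).$$

The same holds for $b-\varepsilon$ with $c_2$. Put $A=c_1(0)c_2(0)\Gamma(\alpha)^2$. For $\ell\le\lambda\le n$ and $|t|\le n$, the following relations therefore hold up to factors $1+O(1/\ell)$:

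$$\varphi_\lambda(t)\approx\frac{e^{itb}}{(1+it/\lambda)^{\alpha}},\quad \varphi_{-\lambda}(t)\approx\frac{e^{ita}}{(1-it/\lambda)^{\alpha}},\quad\Lambda(\lambda)\approx A\lambda^{-2\alpha},\quad\omega(\lambda)\approx\frac{(\lambda/2)^{2\alpha}}A . \tag{5.8}$$

*Step 2: the edges.* Apply (5.3) with $x=1/\ell$ at $\lambda=\ell,2\ell,4\ell$, and note that $J=4A\Gamma(2\alpha)/\Gamma(\alpha)^2$. With probability $1-O(1/n)$,

$$\widehat\alpha=\alpha+O(1/\ell),\qquad\widehat J=J\{1+O(\delta)\},\qquad\nu\sim n^{1/(2\alpha+2)} .$$

We work on this event. It also gives $z^{\widehat\alpha}=z^\alpha\{1+O(\delta)\}$ for $1\le|z|\le n$.

By (5.3), we may further assume that $\bar W_\nu\ge1/2$ in the second group. By (5.1) and (5.2), the mean squared errors of $\widehat a$ and $\widehat b$ on this event are at most

$$C\{\nu^{-2}+(1+V_n)\nu^{2\alpha}/n_0\}\le n^{-1/(\alpha+1)+o(1)}.$$

Since $\beta>1/2$, this is at most $n^{-c}T^{-2}$. Hence $\zeta=\delta+T(|\widehat a-a|+|\widehat b-b|)$ has second moment $O(\delta^2)$ on the event considered.

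*Step 3: the signal levels.* Put $\theta_k=\int_{I_k}|f_X^{ft}|^2$ and $v_k=|I_k|t_k^{2\alpha}/(JnH_k)$. Then

$$\widehat v_k\sim v_k,\qquad v_k\preceq t_k^{2\alpha+1}/n\preceq v_k,\qquad\theta_k\le Lt_k^{-2\beta}. \tag{5.9}$$

Let $G',G''\in L_2(I_k)$ be the averages of $W_\ell e^{itY_1}$ over the two groups of a pair. They are independent with mean $h=f_X^{ft}\varphi_\ell$. Their covariance operator is dominated by the operator with kernel $\omega(\ell)n_0^{-1}(f_X^{ft}\varphi_{2\ell})(t-s)$. Its Hilbert–Schmidt norm is therefore at most $e_k=\omega(\ell)n_0^{-1}(L|I_k|)^{1/2}$, and

$$\mathbb E\big|\langle G',G''\rangle-\|h\|^2\big|^2\le2e_k\|h\|^2+e_k^2 .$$

By (5.8), $(t_k/\ell)^{2\widehat\alpha}\|h\|^2=\{1+o(1)\}\theta_k$. Since $|I_k|\ge\ell^3/\log n$, we also have $(t_k/\ell)^{2\widehat\alpha}e_k\le\delta^2v_k$ for large $n$. The two normalizers $\bar W_\ell$ are $1+O(\delta)$ with probability tending to one.

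By Chebyshev's inequality, (3.2) is thus within $o(1)\theta_k+C\delta v_k$ of $\theta_k$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to be so with probability at most $\exp(-\lfloor\log^2n\rfloor/8)$. There are $O(\log^2n)$ blocks. So, with probability $1-O(1/n)$,

$$|\widehat\theta_k-\theta_k|\le o(1)\theta_k+C\delta v_k\quad\text{for all }k. \tag{5.10}$$

From now on we condition on pilot groups for which all these events occur.

*Step 4: the average over tilts.* We claim that, for $t\in I_k$, $Z_k(t)=f_X^{ft}(t)+N_k(t)+Q_k(t)$, where $\mathbb EN_k(t)=0$ and

$$\int_{I_k}\mathbb E|N_k|^2\le\{1+o(1)\}v_k,\qquad\int_{I_k}\mathbb E|Q_k|^2\preceq(1+t_k/T)^2\zeta^2\theta_k+\delta^2v_k . \tag{5.11}$$

Consider the term $g\,\widehat{\mathbb E}_\lambda e^{itY_1}$ with $g=g^+_\lambda(t)$. The other three are treated in the same way. Let $G$ be the average of $W_\lambda e^{itY_1}$ over the main sample. The term equals

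$$f_X^{ft}(t)+g\,(G-\mathbb EG)+f_X^{ft}(t)\{g\varphi_\lambda(t)-1\}+g\,(1-\bar W_\lambda)\widehat{\mathbb E}_\lambda e^{itY_1}.$$

Let $N_k$ collect the second summands and $Q_k$ the last two.

By (5.8), $|g\varphi_\lambda(t)-1|\le C(\delta+t|\widehat b-b|)$. If $|\bar W_\lambda-1|\le\delta$, the last summand has modulus at most $2\delta|gG|$. Here $\mathbb E|gG|^2\le C\{|f_X^{ft}(t)|^2+t_k^{2\alpha}/n\}$, because $|g|\sim(t_k/\lambda)^\alpha$. By (5.3), the complementary event has probability at most $2\exp(-n^c)$, and the summand is always bounded by $n^C$. Jensen's inequality now gives the bound for $Q_k$.

The variable $N_k(t)$ is a centred average of $n\{1-o(1)\}$ independent copies of

$$\xi=\frac1{4H_k}\int_\ell^{t_k/\ell}\Big\{W_\lambda\big(g_\lambda^+e^{itY_1}+g_\lambda^-e^{itY_2}\big)+W_{-\lambda}\big(g_\lambda^+e^{itY_2}+g_\lambda^-e^{itY_1}\big)\Big\}\frac{d\lambda}\lambda .$$

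Expand $\mathbb E|\xi|^2$ into sixteen double integrals over $(\lambda,\lambda')$. By (5.8),

$$\mathbb E(W_\lambda W_{\lambda'})=\frac{\Lambda(\lambda+\lambda')}{\Lambda(\lambda)\Lambda(\lambda')}\sim\frac1A\Big(\frac{\lambda\lambda'}{\lambda+\lambda'}\Big)^{2\alpha}\ge c\,\ell^{2\alpha}.$$

Each of the four diagonal integrands thus has modulus $\{1+o(1)\}A^{-1}t_k^{2\alpha}(\lambda\lambda')^\alpha(\lambda+\lambda')^{-2\alpha}$.

The other twelve are of smaller order. If the two tilts have the same sign, there is an additional factor of modulus $|\mathbb E_{\lambda+\lambda'}e^{itD}|=O(\ell^{-2\alpha})$. If they have opposite signs, then

$$\mathbb E(W_\lambda W_{-\lambda'})=\frac{M(\lambda-\lambda')}{M(\lambda)M(\lambda')}\le1,$$

since $M$ is even, convex and at least one. As $\int_0^\infty x^{\alpha-1}(1+x)^{-2\alpha}dx=\Gamma(\alpha)^2/\Gamma(2\alpha)$, we obtain

$$\mathbb E|\xi|^2\le\{1+o(1)\}\frac{4H_k}{16H_k^2}\,\frac{\Gamma(\alpha)^2\,t_k^{2\alpha}}{\Gamma(2\alpha)A}=\{1+o(1)\}\frac{t_k^{2\alpha}}{JH_k}.$$

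This proves (5.11).

*Step 5: the risk.* Frequencies beyond the last block contribute at most $L\nu^{-2\beta}$, which is $o(R_n)$ because $\beta>1/2$.

In the third case of (3.3), (5.10) gives $\theta_k\ge cv_k/\delta$. By (5.9), this forces $t_k\preceq T_1:=\delta^{1/(2\beta+2\alpha+1)}T$. By (5.2) and (5.4), Lemma 2.1 applies on these blocks and on $[0,t_0)$. Their total contribution is

$$\preceq n^{-1}T_1^{2\alpha}\big\{T_1+(1+V_n)T_1^{(2-2\beta)_+}\big\}=o(R_n).$$

In the second case, $cv_k/\log n\le\theta_k\le Cv_k/\delta$. Hence $\widehat\theta_k\sim\theta_k$ and $t_k\preceq T$, and the sum of the $v_k$ over these blocks is $\preceq R_n$. By (5.11), the terms $Q_k$ contribute $\preceq R_n\zeta^2/\delta$ in total. By Step 2, the expectation of this bound over the pilot groups is $o(R_n)$, so Minkowski's inequality allows us to discard the $Q_k$. What remains of the risk on such a block is at most $\{1+o(1)\}\theta_kv_k/(\theta_k+v_k)$.

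In the first case, $\theta_k\le Cv_k/\log n$. The loss on the block is $\theta_k$, which obeys the same bound.

Finally, $\theta v/(\theta+v)=\min_x\{(1-x)^2\theta+x^2v\}$. Taking $x=\kappa(t_k)$, we get

$$\sum_k\frac{\theta_kv_k}{\theta_k+v_k}\le\frac L2T^{-2\beta}+\sum_k\kappa(t_k)^2v_k .$$

Blocks with $t_k<T/\ell$ contribute $o(R_n)$ to the last sum. For $T/\ell\le t_k\le T$ we have $H_k\sim\log T$. The sum is therefore $\{1+o(1)\}\sigma^2\int_0^Tt^{2\alpha}\kappa^2dt$, and (5.7) completes the proof. ∎

**Proof of Lemma 4.1.** By symmetry we may take $t>0$, integrate over positive differences $d$, and double the result. Put $s=w-d$ and $c_*=c_1(0)c_2(0)$. The range $s<1/t$ contributes at most $\mathbb P(S\le1/t)=O(t^{-2\alpha})$.

For $1/t\le s\le s_0$ and $0<x<1$,

$$q_d(a+sx)=s^{2\alpha-2}\{x(1-x)\}^{\alpha-1}c_1(sx)c_2(s-sx).$$

The product of the last two factors is $c_*+O(s)$ in $C^{\lceil\alpha\rceil}[0,1]$. In particular, $f_D(d)=s^{2\alpha-1}\{c_*\Gamma(\alpha)^2/\Gamma(2\alpha)+O(s)\}$. Poisson's integral for the Bessel function of order $\alpha-1/2$, with its classical asymptotics, gives

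$$\Big|\int_0^1\{x(1-x)\}^{\alpha-1}e^{iyx}dx\Big|=2\Gamma(\alpha)y^{-\alpha}\Big|\cos\frac{y-\pi\alpha}2\Big|+O(y^{-\alpha-1}),\qquad y\ge1 .$$

We use this with $y=ts$. The $O(s)$ term is handled by Lemma 5.1 at each endpoint, after a partition of unity. The result is

$$\frac{|q_d^{ft}(t)|^2}{f_D(d)}=\frac{t^{-2\alpha}}s\Big\{J\cos^2\frac{ts-\pi\alpha}2+O\Big(s+\frac1{ts}\Big)\Big\}.$$

The integral over $[1/t,s_0]$ is $t^{-2\alpha}\{\tfrac12J\log t+O(1)\}$.

For $s>s_0$, (A4) shows that $f_D(d)\ge c$ and that

$$q_d(a+x)=\{x(x+d)\}^{\alpha-1}\{(s-x)(s-x+d)\}^{\alpha-1}k(a+x)k(a+x+d),\qquad0<x<s.$$

Lemma 5.1 at each endpoint gives $|q_d^{ft}(t)|\le Ct^{-\alpha}$, uniformly in $d$. This range contributes $O(t^{-2\alpha})$. ∎

**Proof of Theorem 4.1.** Fix a small $\eta>0$ and a large $p$, and put $p'=p+2w+4$. Let $K$ be a smooth density supported in $[-1,1]$. Define

$$\chi=K*\mathbb 1_{[0,p]},\qquad f_0=K*\mathbb 1_{[-w-2,\,p+w+2]}/p' .$$

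Let $e_j$ run through the functions $(2/p)^{1/2}\cos(\tau x)$ and $(2/p)^{1/2}\sin(\tau x)$ with $\tau\in(2\pi/p)\mathbb N\cap[\eta T,T)$. Write $\tau_j$ for the frequency of $e_j$. These functions are orthonormal on $[0,p]$, and there are $p/\pi$ of them per unit of frequency. The translates of $\chi$ by multiples of $p$ sum to one. Hence

$$\int\chi e_j=0,\qquad\|\chi e_j\|_2\le1,\qquad\int_0^p\chi e_j^2\ge1-4/p .$$

Moreover, $(\chi e_j)^{ft}$ decays faster than any power of the distance from $\pm\tau_j$, uniformly in $j$.

Consider $f_\theta=f_0+\chi\sum_j\theta_je_j$ with the prior $\theta_j=s_j\xi_j$, where

$$s_j^2=\frac{1-\eta}p\,\sigma^2\tau_j^{2\alpha}\frac{\kappa(\tau_j)}{1-\kappa(\tau_j)}=O(T^{-2\beta-1}).$$

The $\xi_j$ are independent and have a fixed smooth, compactly supported density with mean zero, variance one and Fisher information at most $1+\eta$. Then $\|f_\theta-f_0\|_\infty=O(T^{1/2-\beta})\to0$. For large $n$, every $f_\theta$ is therefore a density with second moment at most $V_n$.

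Put $\|f\|_\beta^2=\int(1+|t|)^{2\beta}|f^{ft}|^2$. Then $\|f_0\|^2_\beta=O(1/p)$. The random variable $\|f_\theta-f_0\|_\beta^2$ is a quadratic form in $\theta$. By (5.7), its mean is at most

$$\{2\pi+o(1)\}\sum_js_j^2\tau_j^{2\beta}\le(1-\eta)L+o(1).$$

Its coefficients are $O\{T^{2\beta}/(1+|\tau_j-\tau_k|)\}$, so its variance is $O(1/T)$. If $p$ is large enough, it follows that $f_\theta\in\mathcal S(\beta,L,V_n)$ with prior probability tending to one.

We may project any estimator onto the closed convex hull of the $f_\theta$, whose squared diameter is $O(R_n)$. The minimax risk is thus at least the Bayes risk minus $o(R_n)$.

The pair $(Y_2,D)$ has density $(f_\theta*q_d)(y)$, with derivative $\{(\chi e_j)*q_d\}(y)$ in $\theta_j$. Where this derivative is nonzero, the convolution $f_\theta*q_d$ involves only points of $[-w-1,p+w+1]$, at which $f_0=1/p'$. There the density is at least $\{1-o(1)\}f_D(d)/p'$. By Parseval's identity and Lemma 4.1, the Fisher information of the sample for $\theta_j$ is at most

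$$\{1+o(1)\}\frac{np'}{2\pi}\int|(\chi e_j)^{ft}(t)|^2\,\mathcal I(t)dt\le\{1+o(1)\}\frac{p'}{\sigma^2\tau_j^{2\alpha}},$$

uniformly in $\theta$ and $j$.

We now use the van Trees inequality (Gill and Levit (1995)). For a scalar parameter, it states that the Bayes mean squared error for an affine functional is at least its squared slope, divided by the sum of the average sample information and the prior information. Apply it to $\int_0^pf_\theta e_j$ as a function of $\theta_j$, conditionally on the other coordinates. By Bessel's inequality, the Bayes risk is at least

$$\sum_j\frac{(1-4/p)^2}{\{1+o(1)\}p'\sigma^{-2}\tau_j^{-2\alpha}+(1+\eta)s_j^{-2}}\ \ge\ \frac{(1-4/p)^2+o(1)}{\max\{p'/p,\ (1+\eta)/(1-\eta)\}}\ \frac{\sigma^2}\pi\int_{\eta T}^Tt^{2\alpha}\kappa(t)dt .$$

Divide by $R_n$, and let $n\to\infty$, then $p\to\infty$, and then $\eta\to0$. By (5.7), the limit is one. Keeping $p$ and $\eta$ fixed gives the assertion for constant $V_n$. ∎
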